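# Sliding-Window Learning for Feedforward Neural Networks: Bounded Weights Imply Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of sliding-window weight estimation assumes that the estimates remain bounded. We ask what this assumption implies by itself. For tanh networks with one hidden layer and at least two inputs, trained on independent examples, it implies exact learning: almost every bounded run converges to zero error. The data need only contain a piece of the graph of a nonconstant $C^1$ function. The result holds for every width, window length and regularization constant, and for every initial prediction with a nonzero hidden layer. Thus no spurious local minimum can retain the estimator, and any nonzero approximation error makes the weights almost surely unbounded.

## 1. Introduction

Training a network can be viewed as estimating the constant state of a nonlinear system. On this basis Alessandri, Maggiore and Sanguineti [1] introduced the algorithm WEST, which fits the latest examples while penalizing the distance from the previous estimate. They proved local error bounds under two hypotheses: the estimates stay in a compact set, and every window satisfies a rank condition. They also observed that WEST never stopped at a local minimum in their trials. A recent analysis for ReLU networks [2] is again local and needs persistent excitation. For gradient methods with a constant step, absorbing sets around non-global minima do exist for some costs [3], and the global results of [4, 5] assume growth conditions on the cost and nondegeneracy of the noise. In linear adaptive filters, disturbances combined with poor excitation are known to cause drift and bursting [6, 7].

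This paper asks when the first hypothesis of [1] is true. We show that, up to an event of probability zero, it holds only on runs that learn the target exactly. No rank, genericity or small-step condition is used, and the target is not assumed to be a network. Following a classical method for Markov chains [8], we treat the examples as controls. It is known that their order can be used to manipulate training [9], and that order effects are measured by Lie brackets (see, for instance, [10]). Here, slow loops in the input space are used to exclude all nontrivial compact invariant sets.

## 2. The learning algorithm

We consider networks with $m\ge2$ inputs, $\nu\ge1$ hidden units and one output:
$$\gamma(w,u)=d+\sum_{i=1}^{\nu}c_i\,\sigma(z_i),\qquad \sigma=\tanh,\quad z_i=a_i\cdot u+b_i=\theta_i\cdot\tilde u,$$
where $\theta_i=(a_i,b_i)$ and $\tilde u=(u,1)$. The weight vector is $w=(d,h_1,\dots,h_\nu)$, with $h_i=(c_i,\theta_i)$. A *network function* is any function of this form, with any number of inputs and units. The residual on an example $x=(u,y)$ is $r(w,x)=\gamma(w,u)-y$.

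Fix $\mu>0$, $N\ge0$ and an initial prediction $w_{N-1}$. For $t\ge N$, the estimator of [1] takes for $w_t$ a minimizer of
$$J_t(w)=\mu|w-w_{t-1}|^2+\sum_{j=t-N}^{t}r(w,x_j)^2. \tag{1}$$
We allow more freedom. An estimate $w_t$ is *admissible* if

- $\nabla J_t(w_t)=0$ and $\nabla^2J_t(w_t)\succeq0$;
- its cost is at most the best cost obtainable by changing only the output bias of $w_{t-1}$.

Global minimizers are admissible, and so are local minimizers found by descent from the bias-corrected prediction. We fix any measurable rule that selects an admissible $w_t$ from $x_0,\dots,x_t$.

**Assumption 1.** The examples are independent and identically distributed, with compact support $S\subset\mathbb R^{m+1}$.

**Assumption 2.** $S$ contains the graph of a nonconstant $C^1$ function $f$ over an open ball $B\subset\mathbb R^m$.

Let $E$ be the possibly empty set of *exact* weights, for which $r(w,x)=0$ on $S$. By analyticity, they all implement the same function. Let $\mathcal N=\{w:h_1=\dots=h_\nu=0\}$ be the set of *null* weights, at which only the output bias has a nonzero gradient. The main result is the following (the proofs are in the Appendix).

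**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $w_{N-1}\notin\mathcal N$. Almost surely on the event $\{\sup_t|w_t|<\infty\}$, the set $E$ is nonempty and*
$$\operatorname{dist}(w_t,E)\to0 .$$
*In particular, if no network with $\nu$ units fits the data exactly, then $\sup_t|w_t|=\infty$ almost surely.* □

On bounded runs, therefore, $\gamma(w_t,\cdot)$ converges to the target uniformly on compact sets. The network may have redundant units, and units may coincide or merge during training. Part of the proof shows that the hidden layer almost surely does not collapse to zero. This uses the implicit form of the update, since explicit gradient steps can be attracted to vanishing units [11].

The next theorem concerns robustness. However close the initial prediction is to an exact one, boundedness cannot be guaranteed.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $w_{N-1}\notin E\cup\mathcal N$. Then $\mathbb P(\sup_t|w_t|>C)>0$ for every $C$, and some sequence of examples from $S$ makes $(w_t)$ unbounded.* □

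These results do not conflict with the bounds of [1]. Those bounds require every window to be informative, whereas an independent stream contains arbitrarily long stretches in which the input varies slowly.

## 3. Examples and conclusions

The approximation experiment in [1] uses 30 units, $N=249$ and the target $|u|/(1+|u|^2/3)$ on $[-10,10]^2$. This function is not differentiable at the origin, so $E$ is empty. If the experiment is continued with fresh uniform samples, the weights are almost surely unbounded for every $\mu$ and every non-null start, although the labels contain no noise.

Bounded runs do occur when the data come from weights $w^*$ with $a_i\ne0$, $c_i\ne0$ and $\theta_i\ne\pm\theta_j$ for $i\ne j$. Put $e_t=w_t-w^*$ and $g=\nabla_w\gamma(w^*,u_t)$. Near $w^*$ we have $e_t=(I+G_t/\mu)^{-1}e_{t-1}+O(|e_{t-1}|^2)$, where the window Gram matrix satisfies $G_t\succeq gg^T$. Hence
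$$|e_t|^2\le|e_{t-1}|^2-\frac{(g\cdot e_{t-1})^2}{\mu+|g|^2}+O(|e_{t-1}|^3).$$
The components of $g$ are linearly independent functions of the input [12], so $|e_t|^2$ contracts in conditional expectation near $w^*$. By the supermartingale inequality, the probability of convergence to $w^*$ tends to one as $w_{N-1}\to w^*$.

In summary, the boundedness hypothesis already contains global convergence, and it is incompatible with any approximation error. The theorems give no escape times, which may be very long. They do not cover a single input, a finite data set, or noiseless piecewise constant labels such as those of the XOR experiment in [1].

## Appendix: proofs

Shrinking $B$, we assume that $\nabla f\neq0$ on $B$. Write
$$x(u)=(u,f(u)),\quad g=\nabla_w\gamma,\quad p_i=c_i\sigma'(z_i),\quad q=\nabla_u\gamma-\nabla f=\sum_ip_ia_i-\nabla f .$$
The $d$-, $c_i$- and $\theta_i$-components of $g$ are $1$, $\sigma(z_i)$ and $p_i\tilde u$. Let $\Pi$ be the orthogonal projection onto $g^\perp$, and let $\lambda=\mu/(\mu+N+1)$. With sums taken over the window, an admissible step satisfies
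$$w_{t-1}=w_t+\mu^{-1}\sum_j r(w_t,x_j)\,g(w_t,u_j), \tag{2}$$
$$\mu|w_t-w_{t-1}|^2+\sum_j r(w_t,x_j)^2\le\min_{\beta}\Big[\mu\beta^2+\sum_j\big(r(w_{t-1},x_j)-\beta\big)^2\Big]. \tag{3}$$
If all the residuals on the right equal $\rho$, the minimum is $\lambda(N+1)\rho^2$. From (2) we also get
$$|h_{i,t-1}|\le\Big(1+C\sum_j|r(w_t,x_j)|\Big)|h_{i,t}|. \tag{4}$$

A *state* consists of the weights and the last $N$ examples. Admissibility is preserved under limits. A *trap* is a compact set $K$ of states such that each state of $K$ has, for each new example in $S$, an admissible successor in $K$.

**Proposition.** *In every state of a trap, the weights belong to $E\cup\mathcal N$.*

Sections A.1–A.5 prove this. Fix a trap $K$, and for $u\in B$ define the compact set
$$R_u=\{w:\ r(w,x(u))=0,\ \ (w;x(u),\dots,x(u))\in K\}.$$
If $w\in R_u$ and $r(w,x(u'))=0$, then $w\in R_{u'}$, because by (3) feeding $x(u')$ does not move $w$.

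### A.1. Slowly varying inputs

Along a piecewise $C^1$ path $u(s)$ in $B$, $0\le s\le1$, define *transport* by
$$\dot w=-(q\cdot\dot u)\,g/|g|^2. \tag{5}$$
Solutions exist on the whole path, since $|\dot w|\le(|w|+|\nabla f|)|\dot u|$. Transport is reversible, conserves the residual, and leaves each set $\{h_i=0\}$ invariant.

**Lemma 1.** *Transport maps $R_{u(0)}$ onto $R_{u(1)}$.*

*Proof.* Start from $w\in R_{u(0)}$. Feed the examples $x(u(k\delta))$, $k=1,\dots,1/\delta$, and then $N$ further copies of the last one, choosing successors in $K$. Put $\rho_k=r(w_k,x_k)$.

The examples in a window differ by $O(\delta)$, so (3) gives $|\rho_k|\le\sqrt\lambda\,|\rho_{k-1}|+O(\delta)$. Hence the residuals and the increments $\Delta w$ are $O(\delta)$. By (2), $\Delta w$ is a multiple of $g$ up to $O(\delta^2)$. Also,
$$\Delta\rho=g\cdot\Delta w+\nabla_u\gamma\cdot\Delta u-\Delta y+O(\delta^2).$$
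Therefore $v_k=w_k-\rho_kg_k/|g_k|^2$, where $g_k=g(w_k,u_k)$, satisfies
$$\Delta v=(\Delta y-\nabla_u\gamma\cdot\Delta u)\,g/|g|^2+O(\delta^2).$$
This is Euler's scheme for (5), and it converges by Gronwall's inequality. Since $K$ is closed, the endpoint lies in $R_{u(1)}$. Reversing the path gives surjectivity. □

### A.2. Targets that are not networks on some segment

**Lemma 2.** *If the restriction of $f$ to some segment $L\subset B$ is not a network function, then $R_u\subset\mathcal N$ for all $u\in B$.*

*Proof.* Let $\tau$ be the direction of $L$, and put
$$V=\{\ell\in\mathbb R^{m+1}:\ell\cdot\tilde u=0\text{ for all }u\in L\}.$$
This space has dimension $m-1\ge1$. Let $P$ be the orthogonal projection onto it. Transport along $L$ conserves $P\theta_i$, since $\dot\theta_i$ is parallel to $\tilde u$.

Take a nonzero $\ell=(\omega,\omega_0)\in V$, so that $\omega\ne0$ and $\omega\perp\tau$. Fix $u\in L$. We claim that transport around the rectangle at $u$ with sides $\varepsilon\tau,\varepsilon\omega$ changes $w$ by $\pm\varepsilon^2\Omega(w)+o(\varepsilon^2)$, according to orientation, where
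$$\Omega=|g|^{-2}\,\Pi\,\partial_eg,\qquad e=(q\cdot\tau)\,\omega-(q\cdot\omega)\,\tau,$$
and $\partial_e$ is the derivative in the input direction $e$.

Indeed, (5) reads $dw=g|g|^{-2}(dy-\nabla_u\gamma\cdot du)$, which has smooth coefficients. Up to $O(\varepsilon^3)$, its increment around a loop of length $O(\varepsilon)$ is linear in the signed areas of the coordinate projections of the loop $(u,y)$. Replacing $f$ by its tangent plane changes these areas by $o(\varepsilon^2)$. For affine $f$, the increment is given by the bracket of the transport fields in the directions $\tau$ and $\omega$. This bracket equals $|g|^{-2}\partial_eg$ modulo $g$. It is orthogonal to $g$, because both fields conserve the residual. The claim follows.

Thus $\operatorname{dist}(w\pm s\Omega(w),R_u)=o(s)$ for $w\in R_u$. A closed set with this property for a locally Lipschitz field is invariant under its flow [13]. Along the flow of $\Omega$,
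$$\frac{d}{ds}(\ell\cdot\theta_i)=|g|^{-2}c_i\,\sigma'(z_i)\,(\omega\cdot e),\qquad \omega\cdot e=(q\cdot\tau)|\omega|^2. \tag{6}$$

Suppose that $w$ maximizes $\ell\cdot\theta_i$ on $R_u$. By Lemma 1 it remains a maximizer when transported along $L$. If $q\cdot\tau$ vanished throughout this transport, then $w$ would be constant and $f=\gamma(w,\cdot)$ on $L$. So $q\cdot\tau\ne0$ on some subinterval, and there (6) gives $c_i=0$. On that subinterval, (5) then shows that $\theta_i$ is constant and $\sigma(z_i)=0$. We have reached a maximizer with
$$c_i=0,\qquad\theta_i\in V,\qquad q\cdot\tau\ne0. \tag{7}$$

Now let $w$ maximize $|P\theta_i|$ on $R_u$, and suppose that $\ell=P\theta_i\ne0$. Then $w$ also maximizes $\ell\cdot\theta_i$. At the point (7) we have $\theta_i=\ell$ and $z_i=0$, so $\dot c_i=|g|^{-2}\omega\cdot e$ along $\Omega$. By (6), the second derivative of $\ell\cdot\theta_i$ is $|g|^{-4}(\omega\cdot e)^2>0$, contradicting maximality.

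Hence $P\theta_i=0$ on $R_u$. Every point of $R_u$ is then a maximizer for every $\ell\in V$, and by (7) it is transported to a point with $h_i=0$. Invariance of $\{h_i=0\}$ and Lemma 1 finish the proof. □

### A.3. From segments to balls

We need the following form of a standard independence property of tanh (compare [12]).

**(I)** *For distinct real pairs $(\alpha_i,\beta_i)$ with $\alpha_i>0$, the functions $1$, $\sigma(\alpha_is+\beta_i)$, $\sigma'(\alpha_is+\beta_i)$ are linearly independent over $\mathbb R[s]$ on any interval.*

To see this, continue a relation to $\mathbb C$, and let $\alpha_1$ be the largest slope occurring in it. Unit 1 has a pole at $(-\beta_1+\sqrt{-1}\,\pi n/2)/\alpha_1$ for each odd prime $n$. Another unit $j$ shares this pole only if $\alpha_j/\alpha_1=n'/n$ with an integer $0<n'<n$, which happens for at most one $n$. So infinitely many poles are unshared. Their double-pole terms force the polynomial multiplying $\sigma'(\alpha_1s+\beta_1)$ to vanish. Their simple-pole terms then do the same for $\sigma(\alpha_1s+\beta_1)$, a contradiction.

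**Lemma 3.** *If $f$ is a network function on every segment in $B$, then it is a network function on some ball in $B$.*

*Proof.* For $(u,\tau)$ in a small open set and $s\in[0,1]$, write
$$F(u,\tau,s):=f(u+s\tau)=d+\sum_{i=1}^kc_i\,\sigma(\alpha_is+\beta_i),$$
with $c_i\ne0$, $\alpha_i>0$ and distinct pairs $(\alpha_i,\beta_i)$. Both $k$ and the parameters depend on $(u,\tau)$.

By (I), evaluation at some $3k+1$ rational points is a local diffeomorphism of the parameters. Enclose the parameters in a closed rational ball, on a neighborhood of which this map is a diffeomorphism and the stated conditions persist. There are countably many choices of $k$, points and ball, and each serves a relatively closed set of pairs $(u,\tau)$. By Baire's theorem, one such set contains a product of open balls. There the parameters are $C^1$ functions of $(u,\tau)$.

Insert the representation into the identity $\nabla_\tau F=s\nabla_uF$. Comparing coefficients by (I) shows that $d$ and the $c_i$ are constant, and that
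$$\nabla_u\alpha_i=0,\qquad\nabla_\tau\beta_i=0,\qquad\nabla_\tau\alpha_i=\nabla_u\beta_i .$$
In the last equation the left side depends only on $\tau$ and the right side only on $u$. So $\beta_i$ is affine in $u$, and setting $s=0$ proves the lemma. □

### A.4. Targets that are networks

**Lemma 4.** *If $f$ is a network function on $B$, then every $w\in R_u\setminus\mathcal N$ satisfies $\gamma(w,\cdot)=f$ on $B$.*

*Proof.* Call a pair $(w,u)$ *regular* if $r(w,x(u))=0$ and $q\ne0$. The zero set of $\gamma(w,\cdot)-f$ near $u$ is then an analytic hypersurface $Z$. Call the pair *curved* if the germ of $Z$ lies in no hyperplane. For $e\in\mathbb R^m$, let $Y_e(w,u)$ be the weight direction with $a_i$-components $p_ie$ and all other components zero.

*Step 1: at a curved pair, $Y_e\in\operatorname{span}\{g(w,u'):u'\in Z\}$.*

We use Ax's theorem [14]: if analytic germs $\varphi_1,\dots,\varphi_k$ are $\mathbb Q$-linearly independent modulo constants and their Jacobian has generic rank $l$, then $\mathbb R(\varphi,\exp\varphi)$ has transcendence degree at least $k+l$.

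Let $\xi_1,\dots,\xi_k$ be a $\mathbb Z$-basis of the group generated by the $a_i$, the input weights of $f$, and the coordinate vectors. Since the pair is curved, the theorem applies to $\varphi_j=\xi_j\cdot u'$ on $Z$, with $l=m-1$. Put $X_j=\exp\varphi_j$. Then $\mathbb R(u',X)$ has transcendence degree at least $k+m-1$ on $Z$.

The residual is a nonzero rational function of $X$ that vanishes on $Z$, so $\mathbb R(X)$ has transcendence degree at most $k-1$ there. Hence the $m$ coordinates of $u'$ are algebraically independent over $\mathbb R(X)$ on $Z$. For any weight direction $v$,
$$v\cdot g(w,u')=A_0(X)+u'\cdot\sum_ip_i\,v_{a_i},$$
with $A_0$ and the $p_i$ in $\mathbb R(X)$. If this vanishes on $Z$, then so does $\sum_ip_iv_{a_i}$, and thus $v\perp Y_e$.

*Step 2: removing the curvature condition.*

Consider all local vector fields $w\mapsto g(w,\zeta(w))$, where $\zeta$ is smooth and $(w,\zeta(w))$ is regular. Their integral curves are transports, as one sees by differentiating $r=0$. By the orbit theorem [15], the set $O$ reached from a point by concatenating such curves is an immersed submanifold tangent to all these fields.

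Let $O$ be an orbit disjoint from the invariant set $\mathcal N$, and let $\tilde O$ be the manifold of regular pairs with $w\in O$. It is tangent to all transport directions, and its projections to $O$ and $B$ are submersions. We show that curved pairs are dense in $\tilde O$.

First, $c=(c_1,\dots,c_\nu)$ cannot vanish on an open subset of $\tilde O$. Otherwise $g\in T_wO$ gives $z_i=0$ there, while short transports leave $\theta_i$ constant. Then $\theta_i\cdot\tilde u=0$ on an open set of inputs for every $i$, and $w\in\mathcal N$.

Suppose now that an open set $\mathcal V\subset\tilde O$ has no curved pair. At $(w,u)\in\mathcal V$, the set $Z$ is a piece of a hyperplane. Let $T\subset T_wO$ be the span of the vectors $g(w,u')$, $u'\in Z$. By orthogonal projection, every function $v\cdot g(w,\cdot)$ on $Z$ is obtained with some $v\in T$.

If $w$ moves in $O$ with velocity $v\in T$, the zero set stays flat. Its normal velocity $-v\cdot g/|q|$ is therefore affine on $Z$. Taking $v\cdot g=1$ and $v\cdot g=\sigma(z_i)$ shows that $\sigma(z_i)$ is a quotient of affine functions on $Z$, hence constant by (I). So all the $a_i$ are normal to $Z$. It follows that $q$ is parallel to $\nabla f(u)$ throughout $\mathcal V$.

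Choose a point of $\mathcal V$ with some $c_i\ne0$, and a vector $e\ne0$ tangent to $Z$. Since $p_i$ is a nonzero constant on $Z$, some $v\in T$ satisfies $v\cdot g(w,u')=e\cdot(u'-u)$ on $Z$. Then $(v,0)$ is tangent to the fiber of $\mathcal V$ over $u$, on which $e\cdot q\equiv0$. But the derivative of $e\cdot q$ along $v$ is $\partial_e(v\cdot g)=|e|^2$, a contradiction.

By density, Step 1 and continuity of the tangent spaces,
$$Y_e(w,u)\in T_wO\quad\text{for all }(w,u)\in\tilde O\text{ and all }e. \tag{8}$$

*Step 3: a half-line in $R_u$.*

By Lemma 1 and the remark after the definition of $R_u$, if an orbit meets some $R_u$, then $w'\in R_{u'}$ for all its regular pairs $(w',u')$.

Suppose that $w\in R_u\setminus\mathcal N$ has $q\ne0$. Moving within $\tilde O$, we may assume $c\ne0$. Since $m\ge2$, there is $e\ne0$ with $e\perp u$ and $e\cdot q\ge0$. Along the half-line $w+sY_e$, $s\ge0$, the quantities $d$, $c_i$ and $z_i$ are constant. So the residual stays zero, the half-line is an integral curve of $Y_e(\cdot,u)$, and
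$$q(s)=q+s\Big(\sum_ip_i^2\Big)e\ne0 .$$
The set of $s\geq0$ with $w+sY_e\in R_u$ is closed. It is also relatively open: by (8) and $Y_e\cdot g=0$, the field $Y_e(\cdot,u)$ is tangent to the fiber over $u$ of each $\tilde O$. Thus the compact set $R_u$ contains a half-line, which is absurd.

Consequently $q=0$ along every transport from a point $w\in R_u\setminus\mathcal N$. By (5), $w$ does not move, so its residual vanishes on $B$. □

### A.5. Proof of the Proposition

Let $E_B$ be the set of weights that fit $f$ on $B$. By Lemmas 2–4, after shrinking $B$ if necessary, $R_u\subset E_B\cup\mathcal N$ for all $u\in B$. The closed sets $E_B$ and $\mathcal N$ are disjoint. All successors below are chosen in $K$.

*States $(w;x,\dots,x)\in K$ with $x=x(u)$.* We show that $w\in E_B\cup\mathcal N$. Feed $x$ forever. By (3), the residuals $\rho_t$ and the steps decay geometrically, so $w_t\to\bar w\in R_u$. If $\bar w\in\mathcal N$, then (4) gives $w\in\mathcal N$.

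Suppose that $\bar w\in E_B$ and $w\ne\bar w$. By (2), no $\rho_t$ is zero. Summing (2) over the tail gives, with $g=g(\bar w,u)$,
$$w_t-\bar w=\rho_t\,g/|g|^2+O(\rho_t^2).$$
Choose $u'$ near $u$ such that $f(u')\ne f(u)$ and $g'=g(\bar w,u')$ satisfies $g\cdot g'>0$. The vectors $g,g'$ are independent: both have $d$-component 1, and $g=g'$ would imply $f(u)=f(u')$.

From time $t$, feed $x(u')$ once and then $x$ forever. For $N+1$ steps the window has the same content. By (2), each of these steps multiplies the deviation from $\bar w$, up to $O(\rho_t^2)$, by
$$M=\big(I+\mu^{-1}(Ngg^T+g'g'^T)\big)^{-1}.$$
The subsequent displacement is parallel to $g$ up to $O(\rho_t^2)$. The new limit $\bar w'\in R_u$ therefore satisfies
$$\bar w'-\bar w=\rho_t|g|^{-2}\,\Pi M^{N+1}g+O(\rho_t^2).$$
The vector $g$ is not an eigenvector of the positive definite matrix $M$, hence not of $M^{N+1}$. So $\Pi M^{N+1}g$ is a nonzero vector of $\operatorname{span}(g,g')$ orthogonal to $g$, and it cannot also be orthogonal to $g'$. For large $t$, then, $\bar w'$ has a nonzero residual at $u'$ and is not null. This contradicts $\bar w'\in R_u$.

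*Arbitrary states.* Take a state of $K$ with $w\notin\mathcal N$, and feed $x$ exactly $N$ times. By (4) and the previous case, we reach some $\bar w\in E_B$.

Now feed any $x'\in S$, followed by $N$ copies of $x$. The final weights are again in $E_B$, so they implement the same function as $\bar w$. These $N+1$ steps use the same data term in (1), and its final value equals its initial value. By (3), the weights never moved. The $d$-component of (2) then gives $r(\bar w,x')=0$.

Thus $\bar w\in E$. Applying (2) backwards gives $w=\bar w$. □

### A.6. The hidden layer does not collapse

**Lemma 5.** *If $w_{N-1}\notin\mathcal N$, the event $\mathcal A=\{h_{i,t}\to0\text{ for all }i\}$ has probability zero.*

*Proof.* Extend the independent sequence of examples to negative times. Let $d_t^*$ be the stationary solution of the first equation below, and define $k_t$ by the second:
$$d^*_t=\frac{\mu d^*_{t-1}+\sum_jy_j}{\mu+N+1},\qquad k_t=\mu^{-1}\sum_j(d_t^*-y_j)\tilde u_j .$$
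The process $k_t$ is stationary and ergodic. Its last component is $d^*_{t-1}-d^*_t$. Since the labels are not constant, $\kappa=\mathbb E|k_t|^2>0$.

Fix an initially nonzero unit and write $h_t$ for its weights. By (4), $h_t\ne0$ for all $t$. On $\mathcal A$, equation (2) gives $d_t-d_t^*\to0$ and
$$h_{t-1}=(L_t+o(1))h_t,\qquad L_t=I+A(k_t),\qquad A(k)(c,\theta)=(k\cdot\theta,\,ck).$$
The Hessian block of $J_t$ for this unit is $2\mu(L_t+o(1))$, and the least eigenvalue of $L_t$ is $1-|k_t|$. So $\limsup|k_t|\le1$ on $\mathcal A$.

Suppose that $\mathbb P(\mathcal A)>0$. By ergodicity, $|k_t|\le1$ almost surely. In particular, $|h_t|\ge|h_{t-1}|/3$ eventually on $\mathcal A$. For $Q(h)=c^2-|\theta|^2$, expansion gives
$$Q(L_th)=(1-|k_t|^2)\,Q(h)-|k_t\wedge\theta|^2. \tag{9}$$
Note that $k_t\wedge\theta$ is the same for $h$ and $L_th$.

*Entering the cone $Q>0$.* Fix $x=x(u)$. Start the exact recursion $h_{t-1}=L_th_t$ from a unit vector $h$, with $d^*=f(u)$ and stored examples $x,\dots,x$. We claim that some finite sequence of examples keeps $|k_t|<1$ and ends with $Q>0$.

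Along a path sampled with mesh $\delta$, we have $d_t^*-y_t=O(\delta)$ and $k_t=(d^*_{t-1}-d_t^*)\tilde u_t+O(\delta^2)$. Hence $h_t-(d_t^*-y_t)A(\tilde u_t)h_t$ follows Euler's scheme for
$$dh=A(\tilde u)h\,dy .$$
For this equation, some path ends with $c\ne0$. Otherwise $\theta$ would be constant and $(\theta\cdot\tilde u)\nabla f=0$ on $B$, forcing $h=0$.

At the endpoint, traverse a small square of side $\varepsilon$ with one side along $\nabla f$. This multiplies $h$ by
$$I+A\Big(\oint\tilde u\,dy\Big)+O(\varepsilon^3)=I\pm\varepsilon^2|\nabla f|\,A((e,0))+o(\varepsilon^2),$$
where $e$ is a unit vector along the other side. Repetition approximates $\exp(sA((e,0)))$ for any real $s$. This matrix multiplies $c+a\cdot e$ by $\exp(s)$ and $c-a\cdot e$ by $\exp(-s)$, and fixes the remaining coordinates.

Since $c\ne0$, the direction of $h$ can thus be brought arbitrarily near one of $(c,a,b)=\pm(1,\pm e,0)$, where $Q=0$. From there, one nearby example with a different label gives a small $k$ with nonzero last component. Then $k\wedge\theta\ne0$, and (9) gives $Q>0$ after the step. The claim follows by continuity.

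By compactness, finitely many such sequences serve all unit vectors, and they end with $Q(h)\ge\eta|h|^2$ for some $\eta\in(0,1)$. We choose $\eta$ so that this survives small perturbations of the examples, of $d^*$ and of the matrices.

A *trial* asks first for a fixed number of examples close to $x$, enough to bring $d^*$ and the stored examples near the above starting values, whatever the past. It then asks for examples close to the sequence that serves the current direction of $h_t$. A trial lasts at most a fixed number $T_0$ of steps. Given the past, the requested examples occur with probability at least a fixed $\pi_0>0$. On $\mathcal A$, every sufficiently late success ends with $Q(h)\ge\eta|h|^2$.

*Growth.* Divide time into cycles, each consisting of trials until the first success, followed by $T$ further steps. Number these further steps $1,\dots,T$. On $\mathcal A$, in all late cycles,
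$$|h_T|^2\ge\frac\eta2\,|h_0|^2\exp\sum_{t=1}^T|k_t|^2. \tag{10}$$
This is clear if $|h_T|^2\ge\exp(T)|h_0|^2$. Otherwise $L_1\cdots L_Th_T=h_0+o(|h_0|)$, and (9) gives
$$\frac\eta2|h_0|^2\le Q(L_1\cdots L_Th_T)\le|h_T|^2\prod_t(1-|k_t|^2).$$

Almost surely, the first $j$ cycles contain at most $j(T_0/\pi_0+o(1))$ trial steps. Combining (10), the bound $|h_t|\ge|h_{t-1}|/3$ and the ergodic theorem, we find after $j$ cycles
$$\log|h|^2\ge j\Big(\kappa T-(1+\log9)\frac{T_0}{\pi_0}+\log\frac\eta2-o(1)\Big).$$
For $T$ large enough this tends to $+\infty$, contradicting $h_t\to0$. □

### A.7. Proofs of the theorems

*Proof of Theorem 1.* Take countable bases of open sets for the state space and for $S$. By the conditional Borel–Cantelli lemma, almost surely the following holds: if a basic set of states is visited infinitely often, then infinitely many visits are followed by an example in any prescribed nonempty basic subset of $S$. Passing to subsequences shows that the cluster set of a bounded run is almost surely a trap.

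By the Proposition, $\operatorname{dist}(w_t,E\cup\mathcal N)\to0$. Within a closed ball, $E$ and $\mathcal N$ are disjoint compact sets, and by (3) steps starting near $E$ are short. So the run approaches only one of these two sets. Lemma 5 excludes $\mathcal N$. □

*Proof of Theorem 2.* Suppose that $\sup_t|w_t|\le C$ almost surely. Take the union over $t\ge N-1$ of the supports of the laws of the states. Its closure is compact, and it is a trap because each new example is independent of the current state. It contains states with weights $w_{N-1}$, contradicting the Proposition.

By (2) and (4), the weights after any finite history are still outside $E\cup\mathcal N$. If the states reachable from that history were bounded, their closure would be a trap, again a contradiction. So every history has extensions with arbitrarily large weights, and concatenating such extensions gives an unbounded run. □
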